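# A Tight Lower Bound for Learning Polytree Networks with Hidden Nodes from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sepehr and Materassi showed that the pattern of a minimal latent polytree can be recovered from exact independence tests on at most three visible variables. In this article, we determine the cost of the same task when only samples are available. We assume that two visible variables joined by a collider-free path of $\ell$ edges have dependence at least $\gamma\rho^\ell$, both marginally and given any one visible variable off the path. The hidden alphabets are unrestricted. Let $n$ bound the number of visible nodes, and let $\Delta$ bound the number of children of a hidden node with several parents. For binary visible variables, fixed $\rho\in(0,1)$, $2\le\Delta\le n/8$, $\gamma\le(1-\rho)/(800\Delta^2)$ and error probability $\delta\le 1/n$, the optimal number of samples is

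$$\Theta\!\left(\gamma^{-2}\,\rho^{-2\Delta}\,n^{4\log_2(1/\rho)}\,\log(1/\delta)\right).$$

In particular, exponentially many samples can be necessary, and this happens even when every hidden node has a visible parent and a visible child. The lower bound comes from a hidden chain that is nearly indistinguishable from its mirror image. The upper bound is attained by a new polynomial-time algorithm based on minimum vertex cuts.

## 1 Introduction

Locating hidden variables without a parametric model is a basic problem in causal discovery. Extending the work of Rebane and Pearl [2], Sepehr and Materassi [1] solved it for polytrees whose hidden nodes satisfy certain degree conditions, and they left the case of limited data for future work. The difficulty is that dependence typically decays along a path, while their algorithm takes as input the independence relations of all pairs of visible nodes, however distant. In the neighboring problems, distant pairs can be avoided. Fully observed Gaussian and binary polytrees can be learned from $\Theta(\log n)$ samples when the local dependences have constant strength [3, 4]. Latent trees with a common alphabet and bounded edge parameters can be learned from paths whose length is proportional to the depth of the hidden nodes, which is at most logarithmic [5, 6, 7, 8]. These latent tree methods rely on an additive distance, which is not available in the distribution-free setting of [1]. Still, they suggest that polynomially many samples should suffice there too.

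This article shows that they do not. Let $D$ be the largest distance from a hidden node to its nearest visible descendant, and let $\Delta$ be the largest number of children of a hidden node with several parents. For all $\Delta\ge2$ and $D\ge1$, we prove that tests must detect dependences along paths of length $\Delta+2D$ in the worst case. Conversely, we give an algorithm for which length $\Delta+2D+4$ suffices, provided that no false dependence is reported. We then assume that dependence decays at most exponentially along collider-free paths, and obtain the sample complexity stated in the abstract, in the parameter range given there. The lower bound applies to every estimator, whatever the order of the statistics it uses. A variant shows that even counting the hidden nodes can require exponentially many samples. The hard models have binary visible variables and hidden variables with at most $n^2$ states.

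Some ingredients have precedents. Placing the leaves of a small example under deep subtrees is a familiar way to obtain polynomial lower bounds in phylogenetics [9]. The graphs that we decompose are accessibility graphs of graph-labelled trees [10], and splitting a graph at clique separators is classical [11]. To our knowledge, the new elements are the reversible chain of Lemma 8, which causes the exponential dependence on $\Delta$, and Lemma 16, which shows that small vertex cuts survive the loss of all long-range dependences.

## 2 Preliminaries, Assumptions and Problem Definition

A latent polytree $T=(V,L,\vec E)$ is an oriented tree with visible nodes $V$ and hidden nodes $L$. We assume $|V|\ge2$, and write $\operatorname{dist}(x,y)$ for the number of edges on the path between $x$ and $y$. We use the degree conditions in the form given in the introduction of [1].

**Definition 1** (Minimal latent polytree). *A latent polytree is minimal if*

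1. *every hidden node has at least two children;*
2. *every hidden node with a hidden parent has at least two parents;*
3. *both children of a hidden node of degree two have at least two parents.* □

**Definition 2** (Trek and pattern). *A collider on a path is a node into which two edges of the path point. A trek is a path without colliders. The pattern of $T$ consists of its skeleton and its v-structures, up to renaming of the hidden nodes.* □

The further orientations included in the pattern in [1] are determined by these data. The pattern also determines which paths are treks. Our bounds involve two parameters of $T$.

**Definition 3** (Fan-out and depth). *The fan-out of a minimal latent polytree is the largest number of children of a hidden node with at least two parents, or zero if there is no such node. For a visible node $x$, let $S(x)=\{x\}$ and $d(x)=0$. For a hidden node $x$ with set of children $\operatorname{ch}(x)$, let*

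$$S(x)=\bigcup_{y\in\operatorname{ch}(x)}S(y),\qquad d(x)=1+\min_{y\in\operatorname{ch}(x)}d(y).$$

*The depth of $T$ is $\max_x d(x)$.* □

We fix a node $r(x)\in S(x)$ at distance $d(x)$ from $x$. The union above is disjoint and has at least two terms, so $|S(x)|\ge2^{d(x)}$ by induction. Hence the depth is at most $\log_2|V|$.

Visible variables take finitely many values. As in [4], we measure the dependence of $a$ and $b$ given $c$ by

$$\operatorname{dep}(a,b\mid c)=\sum_{i,j,k}P(c=k)\,\bigl|P(a=i,b=j\mid c=k)-P(a=i\mid c=k)P(b=j\mid c=k)\bigr|,$$

where $c=\emptyset$ stands for a constant variable.

**Definition 4** ($(\gamma,\rho)$-faithful model). *Let $\gamma>0$ and $0<\rho<1$. A distribution on $V\cup L$ with perfect map $T$ is $(\gamma,\rho)$-faithful if*

$$\operatorname{dep}(a,b\mid c)\ge\gamma\rho^{\operatorname{dist}(a,b)}\tag{1}$$

*whenever distinct $a,b\in V$ are joined by a trek and $c\in V\cup\{\emptyset\}$ is not on that trek.* □

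For example, a symmetric binary model on a rooted tree with edge correlations in $[\rho,\bar\rho]$, where $\bar\rho<1$, satisfies (1) with $\gamma=1-\bar\rho^{\,2}$. The next definition describes what independence tests can deliver under (1).

**Definition 5** (Report of range $R$). *A report of range $R$ for $T$ is a family of graphs $H_c$ on $V\setminus\{c\}$, for $c\in V\cup\{\emptyset\}$, such that*

- *if $ab$ is an edge of $H_c$, then $a$ and $b$ are not d-separated given $c$;*
- *if $a$ and $b$ are joined by a trek that avoids $c$ and has at most $R$ edges, then $ab$ is an edge of $H_c$.* □

Any other true dependence may be reported or omitted. A report contains no distances.

**Problem Formulation.** Find the range at which a report determines the pattern of a minimal latent polytree. Find also the least number $N^*=N^*(n,\Delta,\gamma,\rho,\delta)$ of independent samples of the visible variables from which some estimator recovers the pattern with probability at least $1-\delta$. The guarantee must hold for every $(\gamma,\rho)$-faithful model with binary visible variables on a minimal latent polytree with at most $n$ visible nodes and fan-out at most $\Delta$.

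**Remark 6.** *As in [1], the hidden alphabets are unrestricted. Condition (1) bounds dependences only from below, so distant nodes may be strongly dependent.*

## 3 A Lower Bound from a Reversible Hidden Chain

The proofs of the results in this section and the next are in the Supplementary Material. Our examples are built from the following polytrees.

**Definition 7** (Comb). *A comb consists of a directed path of hidden nodes $h_0\to\dots\to h_M$, called the spine, and visible leaves attached to it. A leaf is an input if it is a parent of a spine node, and an output if it is a child. Every spine node has at least one input and one output, $h_0$ has at least two inputs, and $h_M$ has at least two outputs.* □

In a comb, any two outputs are joined by a trek, and no two inputs are. An input is joined by a trek exactly to its descendants. Given two combs with the same inputs and the same outputs, we call a pair of leaves *disputed* if it is joined by a trek in exactly one of them.

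### 3.1 The reversible comb

Fix $\Delta\ge2$. The comb $C$ has spine $h_0\to\dots\to h_{2\Delta+1}$, inputs $u_0,\dots,u_{3\Delta}$, outputs $w_0,\dots,w_{3\Delta}$, and edges

$$u_i\to h_{\max(i-\Delta+1,\,0)},\qquad h_{\min(j,\,2\Delta+1)}\to w_j.$$

Its mirror image $C'$ is obtained by replacing every leaf index $i$ with $3\Delta-i$. For $\Delta=2$, the leaves are attached as follows.

| | $h_0$ | $h_1$ | $h_2$ | $h_3$ | $h_4$ | $h_5$ |
|---|---|---|---|---|---|---|
| inputs in $C$ | $u_0,u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $u_6$ |
| outputs in $C$ | $w_0$ | $w_1$ | $w_2$ | $w_3$ | $w_4$ | $w_5,w_6$ |
| inputs in $C'$ | $u_6,u_5$ | $u_4$ | $u_3$ | $u_2$ | $u_1$ | $u_0$ |
| outputs in $C'$ | $w_6$ | $w_5$ | $w_4$ | $w_3$ | $w_2$ | $w_1,w_0$ |

The two spines pass the leaves in opposite orders. Nevertheless, the combs disagree only about long treks. Let $e(i)$ be the distance from $i$ to the nearest multiple of $\Delta$.

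**Lemma 8.** *The disputed pairs of $C$ and $C'$ are the pairs $\{u_i,w_j\}$ with $|i-j|\ge\Delta$. In the comb where such a pair is joined by a trek, that trek has at least $\Delta+2+\max(e(i),e(j))$ edges.*

We can lengthen these treks further by moving the observations away from the spine.

**Definition 9** (Expansion). *Assign an integer $k_v\ge0$ to every leaf $v$ of a comb. If $k_v=0$, leave $v$ unchanged and let $W_v=\{v\}$. Otherwise, make $v$ the root of a complete binary tree of height $k_v$, directed away from $v$. Its set of leaves $W_v$ is visible and its other nodes are hidden. Give each of these hidden nodes, except $v$ itself when $v$ is an input, a new visible parent, called a side node.* □

An expansion is minimal, because each hidden node either has at least two parents and two children, or is a root with three children.

**Theorem 10.** *For all $\Delta\ge2$ and $D\ge1$, there are two minimal latent polytrees with the same visible nodes, fan-out $\Delta$ and depth $D$, that have different patterns and a common report of range $\Delta+2D-1$.*

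### 3.2 From short-range tests to arbitrary estimators

Theorem 10 concerns only the outcomes of independence tests. The next lemma makes the entire visible distributions close. For a pair of leaves joined by a trek in a comb, let $\ell(v,v')=k_v+\operatorname{dist}(v,v')+k_{v'}$. For a disputed pair, this quantity refers to the comb containing the trek.

**Lemma 11.** *Consider two combs with the same inputs and the same outputs, $m$ leaves in total, and at least one disputed pair. Expand both with the same heights $k_v$, and let $\gamma\le(1-\rho)/(16m^2)$. The expansions carry $(\gamma,\rho)$-faithful models with binary visible variables whose visible distributions $P,P'$ satisfy*

$$\mathrm{KL}(P\,\|\,P')\le768\,\gamma^2\sum_{\{v,v'\}\text{ disputed}}\rho^{2\ell(v,v')}.$$

*Each hidden variable has at most $|V|^2$ states.*

Choosing the heights according to $e(i)$ gives the main lower bound.

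**Theorem 12.** *Let $\Delta\ge2$, $n\ge8\Delta$, $\gamma\le(1-\rho)/(800\Delta^2)$ and $\delta<1/4$. There is $\kappa_\rho>0$, depending only on $\rho$, such that*

$$N^*\ \ge\ \kappa_\rho\,\gamma^{-2}\rho^{-2\Delta}\,n^{4\log_2(1/\rho)}\,\ln\frac1{4\delta}.$$

*Moreover, distinguishing the unexpanded combs $C$ and $C'$ with error probability at most $\delta$, for all $(\gamma,\rho)$-faithful models with binary visible variables, requires at least $\kappa_\rho\gamma^{-2}\rho^{-2\Delta}\ln\frac1{4\delta}$ samples.*

The unexpanded combs have depth one and $6\Delta+2$ visible nodes. Thus, the last bound is exponential in the number of visible nodes.

A similar obstacle affects the number of hidden nodes, which is the quantity minimized by the Occam's razor principle of [1].

**Theorem 13.** *Let $n$ be even, $2\le p<n/4$, $\gamma\le(1-\rho)/(16n^2)$ and $\delta<1/4$. There are two $(\gamma,\rho)$-faithful models on minimal latent polytrees with the same $n$ binary visible variables, one with $p+1$ hidden nodes and the other with $n/2-p+1$, such that distinguishing them with error probability at most $\delta$ requires at least $\rho^{-2p}\ln\frac1{4\delta}$ samples.*

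## 4 An Algorithm that Attains the Lower Bound

Throughout this section, $T$ is minimal, with fan-out at most $\Delta$ and depth at most $D$, and we are given a report of range $R\ge\Delta+2D+4$. The algorithm works on subtrees of the following kind.

**Definition 14** (Piece). *A piece is a subtree $Q$ of $T$ with at least one edge such that*

- *every inner (non-leaf) node of $Q$ is hidden and has all its neighbors in $Q$;*
- *if a leaf of $Q$ is hidden, then its edge in $Q$ points into it.*

*A leaf $x$ of $Q$ is marked if its edge in $Q$ points into $x$ and $x$ has at least two parents in $T$.* □

The algorithm stores only the leaves of a piece, their marks and their sets $S(x)$. It has three tasks:

1. Cut the polytree into pieces at its visible nodes;
2. Reveal the hidden nodes with several parents, and split the pieces at them;
3. Resolve the remaining pieces and obtain the pattern.

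### 4.1 Task 1: Cut the polytree at its visible nodes

A *branch* at a visible node $c$ is a connected component of $T-c$.

**Theorem 15.** *Let $c\in V$, and let $F_c$ be the graph on $V\setminus\{c\}$ whose edges are those belonging to both $H_\emptyset$ and $H_c$. Every branch at $c$ contains a visible node, and the components of $F_c$ are the sets of visible nodes of the branches. Two distinct branches both contain a parent of $c$ if and only if no edge of $H_\emptyset$ joins them.*

Cutting $T$ at all its visible nodes partitions its edges into *initial pieces*. They are the edges between visible nodes and, in the terminology of [1], the closures of the hidden clusters.

Theorem 15 tells us which visible nodes lie between any two others. The initial piece containing the edge between $c$ and a branch $B$ has as leaves $c$ and the visible nodes of $B$ with no visible node strictly between them and $c$. In this piece, $c$ is marked exactly when some other branch at $c$ is not joined to $B$ in $H_\emptyset$. We can therefore compute the leaves and marks of all initial pieces.

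### 4.2 Task 2: Reveal hidden nodes through minimum vertex cuts

We define two graphs on the leaves of a piece $Q$. In $G_Q$, two leaves are adjacent if they are joined by a trek. In $H_Q$, leaves $x,x'$ are adjacent if an edge of $H_\emptyset$ joins $S(x)$ to $S(x')$. Only $H_Q$ is available to the algorithm. It may lack most edges of $G_Q$, but it has the same small cuts.

**Lemma 16.** *The graph $H_Q$ is a subgraph of $G_Q$. For every set $Z$ of at most $\Delta$ leaves, $H_Q-Z$ and $G_Q-Z$ have the same connected components.*

A *vertex cut* is a set of vertices whose deletion leaves at least two components.

**Theorem 17.** *Let $Q$ be a piece.*

1. *If no inner node has two or more parents, then $Q$ has at most one inner node and $H_Q$ is complete.*
2. *Otherwise, $H_Q$ is not complete, and every minimum vertex cut $Z$ of $H_Q$ equals $\operatorname{ch}(y)$ for an inner node $y$ with at least two parents. The components of $H_Q-Z$ are the sets of leaves of $Q$ in those components of $Q-y$ that contain a parent of $y$.*

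### 4.3 Task 3: Resolve the remaining pieces and obtain the pattern

When $H_Q$ is complete, the piece is an edge or a star, and its leaves and marks determine which. Algorithm 1 combines the three tasks.

---

**Algorithm 1** Minimum Cut Recovery Algorithm

**Input** a report $(H_c)$  
**Output** a partially directed tree

1. Make a list of the initial pieces, with their marks, as in Task 1.
2. While the list is not empty, remove a piece $Q$ and compute $H_Q$.
   - (a) If $H_Q$ is not complete, find a minimum vertex cut $Z$. Create a hidden node $y$ with edges $y\to z$ for $z\in Z$, and set $S(y)=\bigcup_{z\in Z}S(z)$. For each component $K$ of $H_Q-Z$, add to the list a piece with leaves $K\cup\{y\}$. Mark $y$ and keep the marks on $K$.
   - (b) If $H_Q$ is complete, and $Q$ has at least three leaves or two marked leaves, create a hidden node adjacent to all its leaves. If $H_Q$ is complete and neither condition holds, join the two leaves by an edge. In both cases, orient the new edge at each marked leaf into that leaf.

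---

**Theorem 18.** *Let $T$ be a minimal latent polytree with fan-out at most $\Delta$ and depth at most $D$. Given any report of range at least $\Delta+2D+4$, Algorithm 1 recovers the pattern of $T$ in time polynomial in $|V|$.*

By Theorem 10, this range is within four of the best possible when $\Delta\ge2$ and $D\ge1$.

To obtain a report from data, set $\tau=\gamma\rho^{\Delta+2D+4}$, and put $ab$ in $H_c$ when $\operatorname{dep}(a,b\mid c)\ge\tau/2$ under the empirical distribution.

**Theorem 19.** *Let $T$ be as in Theorem 18, with at most $n$ visible variables, each taking at most $q$ values. For every $(\gamma,\rho)$-faithful model on $T$, this procedure recovers the pattern with probability at least $1-\delta$ from*

$$N\ge128\,\gamma^{-2}\rho^{-2(\Delta+2D+4)}\left(q^3\ln2+\ln\frac{n^3}{\delta}\right)$$

*samples.*

Taking $q=2$ and $D=\lfloor\log_2n\rfloor$, and comparing with Theorem 12, gives the sample complexity.

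**Corollary 20.** *If $2\le\Delta\le n/8$, $\gamma\le(1-\rho)/(800\Delta^2)$ and $\delta\le1/n$, then*

$$N^*=\Theta\!\left(\gamma^{-2}\rho^{-2\Delta}\,n^{4\log_2(1/\rho)}\log(1/\delta)\right),$$

*with constants depending only on $\rho$.*

## 5 Conclusions and Discussion

We have determined how far the recovery theorem of [1] can be carried over to finite data under condition (1). For fixed $\rho$ and inverse-polynomial $\gamma$ and $\delta$ in the range of Corollary 20, polynomially many samples suffice exactly when $\Delta=O(\log n)$. In that range, third order statistics are also enough for optimality: the full joint distribution of the sample can save only a constant factor in the worst case.

The lower bound uses the freedom of the distribution-free setting. Its hidden alphabets grow with $n$, and some of its long-range dependences are much stronger than (1) requires. We make no claim of hardness for scalar Gaussian models, or for models with an exponential upper bound on dependence. The examples also contain a hidden node with $\Delta$ parents. Whether a bound on the indegree alone gives polynomial sample complexity remains open.

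---

# Supplementary Material

## A The lower bound

We use two published facts.

- **Genericity of faithfulness** [12]. Fix a DAG and finite state spaces with at least two states each. The conditional probability tables for which the DAG is not a perfect map form a set of Lebesgue measure zero.
- **The Bretagnolle–Huber inequality** [13, Chapter 2]. The two error probabilities of any test between $P$ and $P'$ from $N$ independent samples sum to at least $\frac12\exp(-N\,\mathrm{KL}(P\|P'))$. If both are at most $\delta$, then

$$N\ge\frac{\ln(1/(4\delta))}{\mathrm{KL}(P\|P')}.\tag{2}$$

### A.1 Proof of Lemma 8

In $C$, the input $u_i$ is an ancestor of $w_j$ exactly when $\max(i-\Delta+1,0)\le\min(j,2\Delta+1)$. For $0\le i,j\le3\Delta$, this is equivalent to $i-j<\Delta$. In $C'$, the condition is $j-i<\Delta$. This identifies the disputed pairs.

Since $e(3\Delta-i)=e(i)$, by symmetry it suffices to consider $j\ge i+\Delta$. The trek then lies in $C$ and has length

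$$2+\min(j,2\Delta+1)-\max(i-\Delta+1,0)=2+\min\{j,\ 3\Delta-i,\ j-i+\Delta-1,\ 2\Delta+1\}.$$

Each of the four terms is at least $\Delta+\max(e(i),e(j))$:

- We have $j-\Delta\ge i\ge e(i)$, and $j-\Delta\ge e(j)$ because $j\ge\Delta$.
- We have $2\Delta-i\ge3\Delta-j\ge e(j)$, and $2\Delta-i\ge e(i)$ because $i\le2\Delta$.
- The last two terms are at least $2\Delta-1\ge\Delta+\Delta/2$, and $e$ never exceeds $\Delta/2$. □

### A.2 Proof of Theorem 10

All visible nodes of an expansion are leaves. The visible pairs joined by treks are of three kinds:

- (a) two nodes of the same set $W_v$;
- (b) a side node and one of its visible descendants, all of which lie in one set $W_v$;
- (c) nodes $w\in W_v$ and $w'\in W_{v'}$, where $v\ne v'$ are joined by a trek in the comb. This trek has length $\ell(v,v')$.

Expand $C$ and $C'$ with $k_v=D-1$ for every leaf. Both expansions have fan-out $\Delta$ and depth $D$. Their patterns differ because there is a disputed pair. By Lemma 8, a trek joining two visible nodes in only one of the expansions has length at least $\Delta+2+2(D-1)=\Delta+2D$.

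Let $H_c$ consist of the pairs in $V\setminus\{c\}$ joined by treks in both expansions. No third visible node lies on such a trek, so these pairs are d-connected given $c$ in both. Every pair joined by a trek of length at most $\Delta+2D-1$ in either expansion is included. Hence $(H_c)$ is a common report of that range. □

### A.3 Proof of Lemma 11

Let $\eta=16\gamma\le(1-\rho)/m^2$, and note that $m\ge4$. For either comb, assign weights to pairs of distinct leaves by

$$\varepsilon_{vv'}=\begin{cases}\eta&\text{if the pair is joined by a trek in both combs,}\\ \eta\rho^{\ell(v,v')}&\text{if it is joined by a trek in this comb only,}\\0&\text{otherwise.}\end{cases}$$

The weights sum to at most $\eta m^2/2\le1/2$. Below, a *fair sign* is uniform on $\{-1,1\}$, and all random choices are independent.

**Step 1: a model on the comb.** We generate a sign $\xi_v$ for each leaf. The inputs are fair signs. Each spine node carries a selector $J$ and a sign $\sigma$.

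The node $h_0$ draws $\sigma$ as a fair sign. It sets $J=\{v,v'\}$ with probability $\varepsilon_{vv'}$, and $J=\emptyset$ with the remaining probability. Both values are passed down the spine, except that if $J$ contains an input $u$, then $\sigma$ is replaced by $\xi_u$ at the child of $u$. The outputs are generated from their parents as follows.

- If $J$ consists of an input and an output, that output takes the value $-\sigma$. It is a descendant of the input, so it receives the negative of the input's value.
- If $J$ consists of two outputs, they take the values $\sigma$ and $-\sigma$, in a fixed order.
- Every other output is a fair sign.

This model factorizes according to the comb. Given $J=\{v,v'\}$, the vector $\xi$ is uniform subject to $\xi_v\xi_{v'}=-1$. Therefore its density with respect to the uniform distribution is

$$f(\xi)=1-\sum_{\{v,v'\}}\varepsilon_{vv'}\xi_v\xi_{v'}\ \ge\ \tfrac12.\tag{3}$$

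**Step 2: a model on the expansion.** Side nodes are fair signs. Each hidden node in the binary tree of $v$ stores $\xi_v$ and the values of the side nodes among its ancestors.

A side node $s$ is at the same distance from all its visible descendants $w$. Put $\pi_s=\eta\rho^{\operatorname{dist}(s,w)}$. If $k_v\ge1$, each $w\in W_v$ copies $\xi_v$ with probability $1/2$, copies each side ancestor $s$ with probability $\pi_s$, and is otherwise a fair sign. The side ancestors of $w$ are at distinct distances from it, so their probabilities sum to at most $\eta/(1-\rho)\le1/16$.

This model factorizes according to the expansion, and its visible distribution is strictly positive. A spine node has at most $2\bigl(\binom m2+1\bigr)\le m^2$ states. Any other hidden node has at most $2^{k_v+1}$ states. Both numbers are at most $|V|^2$.

**Step 3: the dependences.** The visible distribution is invariant under changing all signs, so its odd moments vanish. Write $\theta_{ab}=\mathbb E[ab]$. For distinct visible $a,b,c$, we have $\mathbb E[a\mid c]=\theta_{ac}c$ and $\mathbb E[ab\mid c]=\theta_{ab}$. For sign variables, $\operatorname{dep}$ is the expected absolute conditional covariance. Thus

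$$\operatorname{dep}(a,b\mid c)=|\theta_{ab}-\theta_{ac}\theta_{bc}|,$$

where the product is omitted if $c=\emptyset$.

Let $\alpha_v=1$ if $k_v=0$, and $\alpha_v=1/2$ otherwise. For the three kinds of pairs in Section A.2, the correlations are

$$\text{(a)}\ \ \tfrac14+\sum_s\pi_s^2,\qquad\text{(b)}\ \ \pi_s,\qquad\text{(c)}\ \ -\alpha_v\alpha_{v'}\varepsilon_{vv'},$$

where the sum is over common side ancestors. All other correlations between distinct visible nodes are zero, and all have absolute value at most $1/3$.

For a pair of kind (a), the dependence is at least $1/4-1/9>2\gamma$.

For a pair $s,w$ of kind (b), we have $\theta_{sc}\in\{0,\pi_s\}$. The dependence is therefore at least $2\pi_s/3$.

For a pair $w,w'$ of kind (c), first suppose $c\in W_v$. Then $\theta_{w'c}=\theta_{ww'}$, so the dependence is at least $\frac23|\theta_{ww'}|$. The case $c\in W_{v'}$ is symmetric. For any other $c$, the product $\theta_{wc}\theta_{w'c}$ is nonnegative: it is zero for a side node, and it has two nonpositive factors for a node of a third set $W_{v''}$. Since $\theta_{ww'}<0$, there is no cancellation. In all cases, including $c=\emptyset$, the dependence is at least $\varepsilon_{vv'}/6\ge\eta\rho^{\ell(v,v')}/6$.

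As $\eta=16\gamma$, inequality (1) holds with $2\gamma$ in place of $\gamma$.

**Step 4: the divergence.** Use primes for the second comb. In both models, the visible variables are obtained from $\xi$ by the same random map. Data processing, the inequality $\mathrm{KL}\le\chi^2$ and (3) give

$$\mathrm{KL}(P\|P')\le\mathbb E_{\rm unif}\frac{(f-f')^2}{f'}\le2\sum_{\{v,v'\}}(\varepsilon_{vv'}-\varepsilon'_{vv'})^2=2\eta^2\sum_{\text{disputed}}\rho^{2\ell(v,v')}.$$

Here we used that the products $\xi_v\xi_{v'}$ are orthonormal under the uniform distribution.

**Step 5: faithfulness.** By [12], arbitrarily small changes to the conditional probability tables make each expansion a perfect map of its distribution on $V\cup L$. The visible distributions are strictly positive, so the dependences and the divergence vary continuously. For sufficiently small changes, (1) holds with $\gamma$, and the last bound holds with $3\eta^2=768\gamma^2$ in place of $2\eta^2$. □

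### A.4 Proof of Theorem 12

For an integer $k\ge0$, expand $C$ and $C'$ with heights

$$k_{u_i}=k_{w_i}=\max\{0,\ k-\lfloor e(i)/4\rfloor\}.$$

The expansions have fan-out $\Delta$ and different patterns. Put $\ell_0=\Delta+2+2k$. By Lemma 8, every disputed pair satisfies

$$\ell(u_i,w_j)\ge\ell_0+\max(e(i),e(j))-\frac{e(i)+e(j)}4\ge\ell_0+\frac{e(i)+e(j)}4.$$

The function $e$ takes each value at most six times on $\{0,\dots,3\Delta\}$. Hence

$$\sum_{\text{disputed}}\rho^{2\ell(u_i,w_j)}\le\rho^{2\ell_0}\Bigl(\sum_i\rho^{e(i)/2}\Bigr)^2\le\frac{36\,\rho^{2\ell_0}}{(1-\sqrt\rho)^2}.$$

The combs have $m=6\Delta+2\le7\Delta$ leaves, so the assumption on $\gamma$ allows us to apply Lemma 11. By (2), distinguishing the two models requires

$$N\ge\frac{(1-\sqrt\rho)^2}{27648}\,\gamma^{-2}\rho^{-2\ell_0}\ln\frac1{4\delta}.\tag{4}$$

Set $\kappa_\rho=(1-\sqrt\rho)^2\rho^{44}/27648$. Taking $k=0$ proves the second assertion.

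For the first, take $k=\max\{0,\lfloor\log_2(n/1536)\rfloor\}$. If $k=0$, there are $6\Delta+2\le n$ visible nodes. If $k\ge1$, note that a leaf with index $i$ contributes at most $1+2^{k+1-\lfloor e(i)/4\rfloor}$ visible nodes, including side nodes. Since $\sum_i2^{-\lfloor e(i)/4\rfloor}\le48$, the total is at most

$$6\Delta+2+192\cdot2^k\le\frac{7n}8+\frac n8=n.$$

In both cases $k>\log_2n-12$, so $\ell_0>\Delta+2\log_2n-22$. Substitute this in (4) and use $\rho^{-4\log_2n}=n^{4\log_2(1/\rho)}$. □

### A.5 Proof of Theorem 13

Let $p'=n/2-p>p$. Both combs have inputs $a_1,\dots,a_{p'},b_1,\dots,b_p$ and outputs $x_1,\dots,x_p,y_1,\dots,y_{p'}$. Their spines are $h_0\to\dots\to h_p$ and $g_0\to\dots\to g_{p'}$. For $1\le i\le p$ and $1\le j\le p'$, their remaining edges are, respectively,

$$a_j\to h_0,\quad b_i\to h_i,\quad h_{i-1}\to x_i,\quad h_p\to y_j$$

and

$$b_i\to g_0,\quad a_j\to g_j,\quad g_{j-1}\to y_j,\quad g_{p'}\to x_i.$$

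The pairs joined by a trek only in the first comb are $\{a_j,y_{j'}\}$ with $j\ge j'$, at distance $p+2$. Those joined only in the second are $\{b_i,x_{i'}\}$ with $i\ge i'$, at distance $p'+2$. Lemma 11, with all heights zero, gives

$$\mathrm{KL}(P\|P')\le768\,\gamma^2n^2\rho^{2p}\le\rho^{2p}.$$

The assertion follows from (2). □

## B The algorithm

We repeatedly use the following fact about polytrees. Two nodes reached by directed paths from a common node are either equal or joined by a trek contained in the union of those paths. Directed paths may have length zero.

### B.1 Task 1: Proof of Theorem 15

Let $ab$ be an edge of $F_c$. Since it belongs to $H_\emptyset$, the path between $a$ and $b$ is a trek. Since it belongs to $H_c$, this trek avoids $c$. Thus $a$ and $b$ lie in the same branch.

For the converse, associate a visible node $r_c(x)$ with each $x\ne c$. If $x$ is visible, let $r_c(x)=x$. Otherwise, $x$ has a child $x'$ that is not on the path from $x$ to $c$, and we let $r_c(x)=r(x')$. In both cases, a directed path of length at most $D+1$ leads from $x$ to $r_c(x)$ and avoids $c$. In particular, every branch contains a visible node.

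For an edge $x\to y$ of $T-c$, the nodes $r_c(x)$ and $r_c(y)$ are equal or joined by a trek of length at most $2D+3$ that avoids $c$. They are therefore equal or adjacent in $F_c$. Applying this along the paths of a branch shows that its visible nodes are connected in $F_c$.

Finally, let $x,x'$ be the neighbors of $c$ in two branches. If both are parents of $c$, every path between the branches has a collider at $c$, so no edge of $H_\emptyset$ joins them. Otherwise, assume $c\to x$. The path

$$r(x)\leftarrow\dots\leftarrow x\leftarrow c-x'\to\dots\to r_c(x')$$

is a trek for either orientation of the edge $c-x'$. Its length is at most $2D+3$, so its endpoints are adjacent in $H_\emptyset$. □

### B.2 Task 2: Proof of Lemma 16

For a leaf $x$ of $Q$, the directed paths from $x$ to $S(x)$ meet $Q$ only at $x$. This is immediate if $x$ is visible. If $x$ is hidden, it holds because the only edge of $Q$ at $x$ points into $x$.

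For distinct leaves $x,x'$, the path from $a\in S(x)$ to $b\in S(x')$ therefore has the form

$$a\leftarrow\dots\leftarrow x\ \cdots\ x'\to\dots\to b.$$

It is a trek exactly when its part between $x$ and $x'$ is a trek. This proves $H_Q\subseteq G_Q$. Taking $a=r(x)$ and $b=r(x')$ shows that an edge $xx'$ of $G_Q$ belongs to $H_Q$ whenever

$$\lambda(x,x'):=d(x)+\operatorname{dist}(x,x')+d(x')\le R.$$

Suppose that some edge of $G_Q-Z$ joins different components of $H_Q-Z$. Choose such an edge $xx'$ minimizing $\ell=\lambda(x,x')$. Then $\ell>R$. Write the trek from $r(x)$ to $r(x')$ as $v_0,\dots,v_\ell$, and consider the indices

$$D+2\le t\le\ell-D-2.$$

Each such $v_t$ lies strictly between $x$ and $x'$, so it is an inner node of $Q$ and has at least two children. At most one node of a trek has two children on the trek. Hence, for at least $\ell-2D-4$ of these indices, $v_t$ has a child $v'_t$ off the trek.

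For each of them, follow the directed path from $v_t$ through $v'_t$ to $r(v'_t)$. Inner nodes of $Q$ are hidden and have all their neighbors in $Q$, so this path meets a leaf $z_t$ of $Q$. Moreover,

$$\operatorname{dist}(v_t,z_t)+d(z_t)\le1+d(v'_t)\le D+1.$$

The leaves $z_t$ are distinct because $T$ is a tree.

The paths from $x$ and $x'$ to $z_t$ follow the original trek up to $v_t$ and are then directed away from $v_t$. They are therefore treks, and

$$\lambda(x,z_t)\le t+D+1<\ell,\qquad\lambda(x',z_t)\le\ell-t+D+1<\ell.$$

If $z_t\notin Z$, the minimality of $\ell$ would put $z_t$ in the same component of $H_Q-Z$ as both $x$ and $x'$, which is impossible. Thus every $z_t$ lies in $Z$, and

$$|Z|\ge\ell-2D-4>R-2D-4\ge\Delta.$$

This contradicts $|Z|\le\Delta$. □

### B.3 Task 2: Proof of Theorem 17

*Part 1.* If two inner nodes were adjacent, one would have a hidden parent, and hence at least two parents by minimality. So there is at most one inner node, and it has at most one parent. Any two leaves are then joined by a trek with $\lambda\le2D+2$. By Section B.2, $H_Q$ is complete.

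*Part 2.* We first make an observation about connectivity.

$(\ast)$ *Let $K$ be a subtree of $Q$ in which every node has a directed path, within $K$, to a leaf of $Q$. Then the leaves of $Q$ lying in $K$ induce a nonempty connected subgraph of $G_Q$.*

To see this, choose such a leaf $g(v)$ for each $v\in K$, with $g(v)=v$ when $v$ is itself a leaf of $Q$. For each edge $v\to v'$ of $K$, both $g(v)$ and $g(v')$ are reached by directed paths from $v$. They are thus equal or adjacent in $G_Q$, and $(\ast)$ follows from the connectivity of $K$.

Call an inner node a *bottom node* if all its children are leaves of $Q$. Every inner node has a directed path through inner nodes to a bottom node.

Every bottom node $y$ has at least two parents. If it is the only inner node, this is the hypothesis of Part 2. Otherwise it has an inner neighbor, which must be a hidden parent, and minimality applies. In particular, $|\operatorname{ch}(y)|\le\Delta$.

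Let $K$ be a component of $Q-y$ containing a parent of a bottom node $y$. Every inner node of $Q$ in $K$ has a child other than $y$, and this child lies in $K$. Following such children shows that $(\ast)$ applies to $K$. On the other hand, paths between two such components have a collider at $y$. Hence their sets of leaves of $Q$ are exactly the components of $G_Q-\operatorname{ch}(y)$. There are at least two, so $\operatorname{ch}(y)$ is a vertex cut of $G_Q$, and therefore of $H_Q$.

Now let $Z$ be a minimum vertex cut of $H_Q$. We have just shown that one exists and that $|Z|\le\Delta$. By Lemma 16, it is a vertex cut of $G_Q$ with the same components. If every bottom node had a child outside $Z$, then $(\ast)$ would apply to the subtree $Q-Z$, and $G_Q-Z$ would be connected. So $Z\supseteq\operatorname{ch}(y)$ for some bottom node $y$. Since $\operatorname{ch}(y)$ is itself a vertex cut of $H_Q$, we have $Z=\operatorname{ch}(y)$. The description of the components follows from the preceding paragraph. □

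### B.4 Task 3: Proof of Theorem 18

We show that the edges already output, together with the edges of the pieces in the list, always partition the edges of $T$. We also show that all orientations, marks and sets $S(x)$ are correct. This holds after Step 1 by Theorem 15.

In Step 2(a), Theorem 17 shows that the new node is an inner node $y$ of $Q$ with set of children $Z$. The other edges of $Q$ are partitioned by the subtrees obtained by adding $y$ to each component of $Q-y$ that contains a parent of $y$. These subtrees are pieces, and they have the leaves specified by the algorithm. The leaf $y$ is marked because it has at least two parents. Every other leaf keeps its edge, and hence its mark.

In Step 2(b), $Q$ has at most one inner node. If it has at least three leaves, it is a star with a hidden center. If it has two leaves, it is either a single edge or a path $x\leftarrow h\to x'$, since a hidden node has at least two children. A single edge has at most one marked end. In the path, both ends are marked by the third minimality condition. The algorithm thus outputs the correct edges, and the orientations into marked leaves are correct by definition.

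At termination, the skeleton has been recovered. Consider an edge pointing into a node with at least two parents. If it is output in Step 2(a), it is oriented there. If it is output in Step 2(b), its head cannot be an inner node of that piece, by Theorem 17. Its head is therefore a marked leaf, and again it is oriented. Since all orientations are correct, the output has exactly the v-structures of $T$.

Finally, $T$ has $|V|+|L|-1\ge2|L|$ edges, so $|L|<|V|$. Every iteration outputs at least one new edge, so there are fewer than $2|V|$ iterations. A minimum vertex cut can be computed in polynomial time by maximum flows. □

### B.5 Proof of Theorem 19 and Corollary 20

For a nonnegative matrix $A$ with row sums $\alpha$, column sums $\beta$ and total $\mu>0$, let $\Phi(A)=\alpha\beta^{\mathsf T}/\mu$. Extend it continuously by $\Phi(0)=0$. The derivative of $\Phi$ with respect to any entry is a signed sum of three matrices, each of entrywise $\ell_1$ norm one. Hence $\Phi$ is $3$-Lipschitz in that norm.

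If $A_k$ is the table of probabilities $P(a=\cdot,\,b=\cdot,\,c=k)$, then

$$\operatorname{dep}(a,b\mid c)=\sum_k\|A_k-\Phi(A_k)\|_1.$$

So $\operatorname{dep}$ is $4$-Lipschitz in the joint distribution of $(a,b,c)$.

This distribution has at most $q^3$ outcomes. Hoeffding's inequality and a union bound over sets of outcomes show that its empirical version $\hat P_{abc}$ satisfies

$$\Pr\bigl(\|\hat P_{abc}-P_{abc}\|_1\ge\tau/8\bigr)\le2^{q^3}\exp(-N\tau^2/128).$$

There are at most $n^3$ choices of $(a,b,c)$, including $c=\emptyset$. For the stated $N$, with probability at least $1-\delta$, all dependences are estimated with error less than $\tau/2$.

On this event, no d-separated pair is reported. By (1), every pair joined by a trek of length at most $\Delta+2D+4$ that avoids $c$ belongs to $H_c$. We thus have a report of the range required by Theorem 18, which proves Theorem 19.

Under the assumptions of Corollary 20, we have $n\ge16$ and $\delta\le1/n$. Hence $\ln\frac1{4\delta}\ge\frac12\ln\frac1\delta$ and $8\ln2+\ln\frac{n^3}\delta\le6\ln\frac1\delta$. Theorem 12 and Theorem 19, with $q=2$ and $D=\lfloor\log_2n\rfloor$, then agree up to a factor depending only on $\rho$. □
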